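# On Mesa-Optimization in Autoregressively Trained Transformers: A Short Proof and Exact Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2024) studied a one-layer linear causal self-attention model trained by gradient flow on sequences $x_{t+1}=Wx_t$. Their main theorem says that training converges to a mesa-optimizer, which takes one gradient step on an in-context least squares problem. Its proof evaluates the full gradient through a long case analysis. We give a proof of about one page, based on a single formula for the prediction error as a polynomial in the eigenvalues of $W$. First, orthogonality of its monomials gives the loss. Next, its degree and parity show that all unwanted gradient entries vanish. Finally, a classical substitution reduces training to a monotone scalar equation. The argument also exposes three conditions that the original proof uses without stating them. We show that each is necessary, so *our proof establishes the theorem in every case in which its conclusion is true*.

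## 1 Introduction

Transformers trained to predict the next token can adapt to a task from the prompt alone, an ability called *in-context learning (ICL)*. One proposed explanation is *mesa-optimization*: autoregressive (AR) training produces a forward pass that itself runs an optimization algorithm.

Von Oswald et al. [1] constructed a linear attention layer that predicts the next token by one gradient step on an ordinary least squares (OLS) problem. Sander et al. [2] showed that this construction minimizes the AR loss when the first token is the all-ones vector and every parameter block is a multiple of the identity. Zheng et al. [3] then treated random first tokens and unconstrained gradient flow from a diagonal initialization. Their Theorem 4.1 asserts convergence to the construction of [1] and identifies the step size.

The proof in [3] is the only one we know. It vectorizes the model with Kronecker products, evaluates four families of expectations entry by entry, and applies a Polyak–Łojasiewicz (PL) inequality to a surrogate objective. We address two questions:

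1. *Can convergence be proved without computing the full gradient?*
2. *Exactly when does the conclusion of the theorem hold?*

Our first contribution is a short, self-contained proof (Section 5 and Appendix A.1). It evaluates one expectation, a sum of squares. It needs no vectorization, no enumeration of index patterns and no PL inequality.

Our second contribution is the exact range of the theorem (Section 4). The statement printed in [3] is false for some data distributions and some initializations. Its proof tacitly excludes them through two moment identities and a condition on the initial point. We state these three conditions and prove that they are necessary and sufficient. They hold for the Gaussian and sparse distributions to which [3] applies the theorem, with any positive initialization.

## 2 Additional related work

### 2.1 Mesa-optimization in linear attention

For few-shot linear regression, [4, 5] identify loss minimizers with one step of possibly preconditioned gradient descent, and [6] proves convergence of gradient flow. Cole et al. [7] study approximation and depth separation for linear dynamical systems, rather than training.

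Two of our tools come from this literature. Averaging monomials in the eigenvalues of $W$ is used in [2, Appendix A.3] and in [3]. Discarding terms by parity appears, for example, in [5]. Our simplification is to collect the residual into distinct monomials before multiplying or averaging anything.

### 2.2 Dynamics of linear networks

Training reduces to the two-variable system of a scalar two-layer linear network, as [3] also observes. We solve it by a form of the hyperbolic substitution of Saxe et al. [8, Appendix A], and claim no novelty for that step.

## 3 Problem setup

The setting is that of [3].

**Elementary notations.** We write $[d]=\{1,\dots,d\}$. A bar denotes complex conjugation, a star the conjugate transpose, and a dot the derivative in training time $\tau$. Fix $T\ge3$ and put
$$H=\sum_{t=2}^{T-1}\frac1{t-1}.$$

### 3.1 Data distribution

Let $W=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with the $\lambda_j$ independent and uniform on the complex unit circle. The first token $x_1=\xi\in\mathbb R^d$ is independent of $W$ and has finite sixth moments. Set $x_0=0$ and $x_{t+1}=Wx_t$ for $t\ge1$, so that $x_{t,j}=\xi_j\lambda_j^{t-1}$ for $t\ge1$.

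We have $\overline{\lambda_j}=\lambda_j^{-1}$, and $\mathbb E\lambda_j^n=0$ for every integer $n\neq0$. Hence *the monomials $\lambda_1^{n_1}\cdots\lambda_d^{n_d}$, $n\in\mathbb Z^d$, are orthonormal*.

### 3.2 Model details

**Attention layer and embeddings.** The tokens are $e_i=(0^\top,x_i^\top,x_{i-1}^\top)^\top\in\mathbb C^{3d}$. The parameter $\theta=(W^{KQ},W^{PV})$ consists of two real $3d\times3d$ matrices, each divided into nine $d\times d$ blocks. The output at position $t\ge2$ is
$$e_t+\frac1{t-1}\sum_{i=1}^tW^{PV}e_ie_i^*W^{KQ}e_t .$$

**Next-token prediction.** The first $d$ coordinates of the output form the prediction:
$$\widehat y_t=\frac1{t-1}\sum_{p,q,s\in\{0,1\}}\ \sum_{i=1}^tW^{PV}_{1,p+2}\,x_{i-p}\,x_{i-q}^*\,W^{KQ}_{q+2,s+2}\,x_{t-s}.\tag{1}$$
Abbreviate $A=W^{KQ}_{32}$ and $B=W^{PV}_{12}$. When all other blocks are zero, only $(p,q,s)=(0,1,0)$ contributes, and
$$\widehat y_t=\frac1{t-1}\sum_{i=1}^{t-1}Bx_{i+1}\,x_i^*Ax_t.\tag{2}$$
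We call $\theta$ *diagonal* if, in addition, $A=\operatorname{diag}(a_1,\dots,a_d)$ and $B=\operatorname{diag}(b_1,\dots,b_d)$. The diagonal parameter with $A=aI_d$ and $B=bI_d$ is denoted $\theta(a,b)$.

### 3.3 Training procedure

**Loss function.** With residuals $r_t=\widehat y_t-x_{t+1}$, the population loss is
$$L(\theta)=\frac12\sum_{t=2}^{T-1}\mathbb E\|r_t\|^2.\tag{3}$$

**Assumption 3.1** (Diagonal initialization). Training starts at $\theta(a_0,b_0)$ for some $a_0,b_0\in\mathbb R$.

**Optimization algorithm.** All entries of $\theta$ follow the gradient flow $\dot\theta=-\nabla L(\theta)$. Since $L$ is a polynomial in $\theta$, the solution is unique.

## 4 Main results

Section 4.1 states the convergence theorem. Section 4.2 shows that its three conditions are not automatic, and Section 4.3 treats the all-ones first token.

### 4.1 Trained transformer is a mesa-optimizer

We keep the data assumption of [3].

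**Assumption 4.1** (Moments of the first token). For $n\le4$, distinct indices $i_1,\dots,i_n$ and exponents $m_2,\dots,m_n\in\mathbb N$,
$$\mathbb E[\xi_{i_1}\xi_{i_2}^{m_2}\cdots\xi_{i_n}^{m_n}]=0.$$
Moreover, the following quantities are finite and do not depend on $j$:
$$\kappa_1=\mathbb E\xi_j^4,\qquad\kappa_2=\mathbb E\xi_j^6,\qquad\kappa_3=\sum_{l:\,l\ne j}\mathbb E[\xi_j^2\xi_l^4].$$

We exclude the case $\xi=0$ almost surely, in which formula (4) below reads $0/0$. Thus $\kappa_1,\kappa_2>0$.

**Theorem 4.1** (Convergence of the gradient flow, proof in Section 5). *Under Assumptions 3.1 and 4.1, the gradient flow converges to a point $\theta(\widetilde a,\widetilde b)$ with*
$$\widetilde a\,\widetilde b=\frac{\kappa_1}{\kappa_2+\frac{\kappa_3}{T-2}\sum_{t=2}^{T-1}\frac1{t-1}}\tag{4}$$
*if and only if the following three conditions hold:*

- **(C1)** $\mathbb E[\xi_k^3\xi_m^3]=0$ *for all* $k\ne m$;
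- **(C2)** $\sum_{j:\,j\ne l}\mathbb E[\xi_j^2\xi_l^4]=\kappa_3$ *for all* $l$;
- **(C3)** $a_0+b_0\ne0$.

The convergence statement is the conclusion of [3, Theorem 4.1]. Conditions (C1)–(C3) are not listed there, but the proof in [3] relies on each of them.

- Steps two and five of its Appendix A.2.2 set $\mathbb E[\xi_k\xi_m\xi_j^2\xi_l^2]=0$ whenever $k\ne m$. For $\{j,l\}=\{k,m\}$ this is (C1).
- Step five sums $\mathbb E[\xi_j^2\xi_l^4]$ over $j$ and calls the result $\kappa_3$, which was defined as a sum over $l$. This is (C2).
- Its PL inequality has the factor $a^2+b^2$, which must stay away from zero along the flow. This requires (C3).

Conditions (C1) and (C2) hold whenever the law of $\xi$ is invariant under permutations and individual sign changes of the coordinates. This covers $\mathcal N(0,\sigma^2I_d)$ and the sparse vectors of [3, Example 4.1]. They also hold for i.i.d. coordinates with zero third moment.

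**Corollary 4.1** (Mesa-optimization, as in [1, 3]). *Under Assumptions 3.1 and 4.1 and (C1)–(C3), the trained model predicts $\widehat y_t=\widehat Wx_t$. Here $\widehat W$ is obtained from $V=0$ by one gradient step of size $\widetilde a\widetilde b/(t-1)$ on $\frac12\sum_{i=1}^{t-1}\|x_{i+1}-Vx_i\|^2$.*

This follows from (2), because the gradient of the OLS objective at zero is $-\sum_{i=1}^{t-1}x_{i+1}x_i^*$.

### 4.2 Limitations of the original assumptions

Each example below satisfies Assumptions 3.1 and 4.1 and violates exactly one of (C1)–(C3). By Theorem 4.1, each is a counterexample to the statement printed in [3]. In the first two, take $a_0=b_0=1$.

**Example 4.1** (Skewed coordinates). Let $d=2$, and let $\xi_1,\xi_2$ be i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise. Their mean is $0$ and their third moment is $2$. Thus $\mathbb E[\xi_1^3\xi_2^3]=4$, and (C1) fails.

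**Example 4.2** (Unequal column sums). Let $d=3$. Let $(\xi_1^2,\xi_2^2,\xi_3^2)$ equal $(2,1,0)$, $(2,0,1)$, $(1,0,0)$ with probability $1/7$ each, and $(0,2,0)$, $(0,0,2)$ with probability $2/7$ each. Give the coordinates independent uniform signs. Then $\kappa_1=9/7$ and $\kappa_2=17/7$, and the off-diagonal moments $\mathbb E[\xi_j^2\xi_l^4]$ are
$$\frac17\begin{pmatrix}\cdot&2&2\\4&\cdot&0\\4&0&\cdot\end{pmatrix}.$$
Every row sums to $\kappa_3=4/7$. The first column sums to $8/7$, so (C2) fails.

**Example 4.3** (Opposite initial weights). Let $\xi\sim\mathcal N(0,I_d)$ and $(a_0,b_0)=(1,-1)$. Then (C3) fails, and Section 5 shows that the flow converges to zero.

### 4.3 Beyond Assumption 4.1

The same argument gives the following form of [3, Theorem 4.3 and Proposition 4.2].

**Proposition 4.1** (All-ones first token, proof in Appendix A.3). *Let $\xi=(1,\dots,1)^\top$, and suppose Assumption 3.1 and (C3) hold. If the off-diagonal gradients of $A$ and $B$ are masked, the flow converges to $\theta(\widetilde a,\widetilde b)$ with*
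$$\widetilde a\widetilde b=\Big(1+\frac{(d-1)H}{T-2}\Big)^{-1}.$$
*Without masking, and for $d\ge2$, no point $\theta(a,b)$ with $ab\ne0$ is stationary.*

## 5 Proof skeleton

We use three lemmas, proved in full in Appendix A.1. The first contains the formula on which the argument rests.

**Lemma 5.1** (Residual and loss, proof in Appendix A.1.1). *At a diagonal parameter,*
$$r_{t,j}=\xi_j(a_jb_j\xi_j^2-1)\,\lambda_j^t+\sum_{l:\,l\ne j}\frac{a_lb_j\,\xi_j\xi_l^2}{t-1}\sum_{i=1}^{t-1}\lambda_j^i\lambda_l^{t-i},\tag{5}$$
*and consequently*
$$L=\frac{T-2}2\sum_j\mathbb E\big[\xi_j^2(a_jb_j\xi_j^2-1)^2\big]+\frac H2\sum_{j,l:\,j\ne l}a_l^2b_j^2\,\mathbb E[\xi_j^2\xi_l^4].\tag{6}$$

By (5), $r_{t,j}$ is homogeneous of degree $t$ in $\lambda$. It is also $\xi_j$ times an affine function of $\xi_1^2,\dots,\xi_d^2$. These two properties give the two parts of the next lemma.

**Lemma 5.2** (Vanishing gradients, proof in Appendix A.1.2). *Let $w$ be an entry of $\theta$. At a diagonal parameter, $\partial L/\partial w=0$ in each of the following cases:*

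*(a) $w$ lies outside $A$ and $B$;*

*(b) $w$ is an off-diagonal entry of $A$ or $B$, and Assumption 4.1 and (C1) hold.*

The last lemma handles the motion of the remaining entries.

**Lemma 5.3** (Two-variable dynamics, proof in Appendix A.1.3). *Let $c_1,c_2>0$, and let $(a,b)$ solve*
$$\dot a=b(c_2-c_1ab),\qquad\dot b=a(c_2-c_1ab)\tag{7}$$
*from $(a_0,b_0)$. If $a_0+b_0\ne0$, the solution converges to a point with $\widetilde a\widetilde b=c_2/c_1$. Otherwise it converges to $(0,0)$.*

**Proof of Theorem 4.1, sufficiency.** Put $c_1=(T-2)\kappa_2+H\kappa_3$ and $c_2=(T-2)\kappa_1$. Differentiating (6) and evaluating at $\theta(a,b)$ gives
$$\frac{\partial L}{\partial b_j}=a(c_1ab-c_2),\qquad
\frac{\partial L}{\partial a_l}=b(c_1ab-c_2)+Hab^2\Big(\sum_{j:\,j\ne l}\mathbb E[\xi_j^2\xi_l^4]-\kappa_3\Big).\tag{8}$$
The last term vanishes by (C2). All other partial derivatives vanish by (C1) and Lemma 5.2. So if $(a,b)$ solves (7), then $\theta(a(\tau),b(\tau))$ solves $\dot\theta=-\nabla L(\theta)$, and by uniqueness it is the training trajectory. By (C3) and Lemma 5.3 it converges, with $\widetilde a\widetilde b=c_2/c_1$. This is (4). ∎

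The converse, which is not needed for convergence, is proved in Appendix A.2.

## 6 Conclusion and Discussion

The emergence of the mesa-optimizer in this model can be read from formula (5). Its degree keeps the unused blocks at zero, its parity keeps the two active blocks diagonal, and its squared norm determines how the diagonal entries move. The same formula shows which conditions must accompany the hypotheses of [3].

**Limitations.** As in [3], we treat one linear layer, diagonal unitary transitions and the initialization of Assumption 3.1. When (C1) or (C2) fails, we rule out the stated limit but do not determine what the flow does instead.

## Appendix A: Proofs

### A.1 Lemmas for Theorem 4.1

#### A.1.1 Proof of Lemma 5.1

Substitute
$$(Bx_{i+1})_j=b_j\xi_j\lambda_j^i,\qquad x_i^*Ax_t=\sum_la_l\xi_l^2\lambda_l^{t-i}$$
into (2), separate the term $l=j$, and subtract $x_{t+1,j}=\xi_j\lambda_j^t$. This gives (5).

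The monomials in $\lambda$ displayed in (5) are distinct, hence orthonormal. Averaging first over $\lambda$ therefore yields
$$\mathbb E|r_{t,j}|^2=\mathbb E\big[\xi_j^2(a_jb_j\xi_j^2-1)^2\big]+\frac1{t-1}\sum_{l:\,l\ne j}a_l^2b_j^2\,\mathbb E[\xi_j^2\xi_l^4].$$
Inserting this into (3) gives (6). ∎

#### A.1.2 Proof of Lemma 5.2

By (3),
$$\frac{\partial L}{\partial w}=\sum_{t=2}^{T-1}\operatorname{Re}\,\mathbb E\big[r_t^*\,\partial_w\widehat y_t\big].\tag{9}$$

**(a) Degree.** The entries of $x_i$ have total degree $i-1$ in $\lambda$, and those of $x_i^*$ have degree $1-i$. So each nonzero summand of (1) is homogeneous of degree $t-1-p+q-s$. This equals $t$ only for $(p,q,s)=(0,1,0)$, and those summands involve only $A$ and $B$.

If $w$ lies outside $A$ and $B$, then $\partial_w\widehat y_t$ therefore contains no monomial of degree $t$. By (5), $r_t$ contains only monomials of degree $t$. Orthogonality makes every term of (9) zero.

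**(b) Parity.** Let $k\ne m$. By (2), $r_t^*\partial_w\widehat y_t$ is the average over $i\in[t-1]$ of
$$\overline{r_{t,k}}\;x_{i+1,m}\,(x_i^*Ax_t)\quad\text{if }w=B_{km},\qquad\quad(r_t^*Bx_{i+1})\,\overline{x_{i,k}}\;x_{t,m}\quad\text{if }w=A_{km}.$$
Fix $\lambda$. Since $A$ and $B$ are diagonal, (5) shows that each expression is $\xi_k\xi_m$ times a polynomial of degree at most two in $\xi_1^2,\dots,\xi_d^2$.

Every resulting monomial in $\xi$ involves at most four coordinates. It contains $\xi_k$ or $\xi_m$ to exactly the first power, unless it is $\xi_k^3\xi_m^3$. Its mean is thus zero by Assumption 4.1 or by (C1), and (9) vanishes. ∎

#### A.1.3 Proof of Lemma 5.3

Put $u=(a_0+b_0)/2$, $v=(a_0-b_0)/2$ and
$$g(z)=c_2-c_1\big(u^2e^{2z}-v^2e^{-2z}\big).$$
Suppose $u\ne0$. Then $g$ is strictly decreasing, positive near $-\infty$ and negative near $+\infty$, so it has a unique zero $z_*$. The solution of $\dot z=g(z)$, $z(0)=0$, is monotone and stays between $0$ and $z_*$. It therefore exists for all $\tau\ge0$ and converges to a zero of $g$, which must be $z_*$.

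Define
$$a=ue^z+ve^{-z},\qquad b=ue^z-ve^{-z}.$$
This pair starts at $(a_0,b_0)$ and satisfies $\dot a=b\dot z$, $\dot b=a\dot z$ and $\dot z=g(z)=c_2-c_1ab$. Hence it is the solution of (7). It converges because $z$ does, and $g(z_*)=0$ says that $\widetilde a\widetilde b=c_2/c_1$.

If $u=0$, the solution is $(a,-a)$ with $\dot a=-a(c_2+c_1a^2)$. Then $|a(\tau)|\le|a_0|e^{-c_2\tau}\to0$. ∎

### A.2 Proof of necessity in Theorem 4.1

We first evaluate one off-diagonal derivative at $\theta(a,b)$. For $k\ne m$, (2) shows that $\partial\widehat y_t/\partial B_{km}$ is supported on coordinate $k$, where it equals
$$\frac{a\,\xi_m}{t-1}\sum_l\xi_l^2\sum_{i=1}^{t-1}\lambda_m^i\lambda_l^{t-i}.$$
Every monomial here contains $\lambda_m$, and every monomial of $r_{t,k}$ contains $\lambda_k$. The common ones are therefore $\lambda_k^i\lambda_m^{t-i}$ for $i\in[t-1]$. Each has coefficient $a\xi_m\xi_k^2/(t-1)$ here and $ab\,\xi_k\xi_m^2/(t-1)$ in $r_{t,k}$. By (9) and orthonormality,
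$$\frac{\partial L}{\partial B_{km}}\big(\theta(a,b)\big)=H\,a^2b\;\mathbb E[\xi_k^3\xi_m^3].\tag{10}$$

Now suppose that the flow converges to $\theta(\widetilde a,\widetilde b)$ with (4), that is, with $\widetilde a\widetilde b=c_2/c_1>0$. The limit is stationary, since otherwise $\dot\theta$ would tend to a nonzero vector. Equation (10) then forces (C1), and the second equation of (8) forces (C2).

Under (C1) and (C2), the flow is given by (7), as shown in Section 5. Its limit is nonzero, so Lemma 5.3 forces (C3). ∎

### A.3 Proof of Proposition 4.1

Lemma 5.1, Lemma 5.2(a) and (10) do not use Assumption 4.1. For the all-ones token we have $\kappa_1=\kappa_2=1$ and $\kappa_3=d-1$, and (C2) holds. With masking in place of Lemma 5.2(b), the sufficiency proof in Section 5 applies unchanged and gives the stated product.

Without masking, (10) gives $\partial L/\partial B_{12}=Ha^2b$ at $\theta(a,b)$. This is nonzero whenever $ab\ne0$. ∎
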